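\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{f_{\mathrm f}}
\newcommand{\fc}{f_{\mathrm c}}
\newcommand{\betaf}{\beta_{\mathrm f}}
\newcommand{\betac}{\beta_{\mathrm c}}
\newcommand{\sigc}{\sigma_{\mathrm c}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prog}{prog}

\title{Mixed Federated Learning with Audited Gradient Transfer:\\ Local Steps and Linear Speedup Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
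Mixed federated learning (FL) minimizes the sum of a federated loss, sampled by $S$ clients, and a centralized loss, sampled by the server. With clients alone, there is a known trade-off between using $K$ local steps to speed up optimization and using $S$ clients to reduce noise. We show that a related centralized loss removes this trade-off. In our method, \textsc{Audited Gradient Transfer}, the server takes the local steps, and the cohort corrects them with a gradient at one randomly chosen local iterate. The method divides the accelerated smoothness term by $K$ and keeps the optimal noise term. Under bounded Hessian dissimilarity, its number of rounds is optimal up to absolute constants among zero-respecting algorithms. Under the $(G,B)$ gradient dissimilarity condition of Augenstein et al., we find a sharp threshold: the trade-off can be removed when $B^2<2$ and persists when $B^2\ge2$. With no similarity assumption, we determine the round complexity for two different smoothness constants in the strongly convex, convex and non-convex settings, up to logarithmic factors in one term.
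\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan}, a server trains a model on data that stays with its clients. \emph{Mixed FL}, formulated by \citet{mixed}, adds a second loss that only the server can evaluate:
\begin{equation}
f(x)=\ff(x)+\fc(x).
\end{equation}
In each round, $S$ clients each compute $K$ stochastic gradients of $\ff$ with variance $\sigma^2$, and the server computes $K$ stochastic gradients of $\fc$ with variance $\sigc^2$. For convex $\beta$-smooth losses and initial distance $D$, the best bound of \citet{mixed} on the rounds needed for error $\epsilon$ is
\begin{equation}\label{eq.old}
\mathcal O\Big(\frac{VD^2}{\epsilon^2}+\frac{\beta D^2}{\epsilon}\Big),\qquad V=\frac{\sigma^2+S\sigc^2}{KS}.
\end{equation}
Accelerated minibatch SGD lowers the second term to $\sqrt{\beta D^2/\epsilon}$ \citep{lan12,wps}. In both bounds, $K$ only reduces variance. Two asymmetries of mixed FL make it possible to do better.

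\paragraph{The Server Has All of Its Samples in One Place} The cohort can pool its samples only at the end of a round. For this reason, when $\fc=0$, a method that improves on the minibatch smoothness term by more than logarithmic factors must give up the speedup in $S$ \citep{minmax}. The server's term $\sigc^2/K$ has no such speedup to lose. If $\fc$ resembles $\ff$, the server can take the sequential steps for both losses while the cohort supplies statistical accuracy.

\paragraph{The Two Losses Need Not Be Equally Smooth} A regularizer and an average of client losses can have very different smoothness constants $\betac$ and $\betaf$. The gradient of the smoother loss needs to be refreshed less often.

\medskip
Our main algorithm replaces \eqref{eq.old} by
\begin{equation}\label{eq.new}
\mathcal O\bigg(1+\frac{VD^2}{\epsilon^2}+\frac1K\sqrt{\frac{\beta D^2}{\epsilon}}+\min\bigg\{\sqrt{\frac{\betaf D^2}{\epsilon}},\ \sqrt{\frac{\delta D^2}{\epsilon}},\ \frac{G^2D^2}{\epsilon^2}\bigg\}\bigg).
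\end{equation}
Here $\delta$ is the smoothness constant of $\ff-\fc$, and $G$ (possibly infinite) bounds the norm of its gradient.

\paragraph{Contributions}
\begin{itemize}
\item We introduce \textsc{Audited Gradient Transfer} and prove \eqref{eq.new} and its strongly convex analogue. Only the sum $f$ needs to be convex, and the bounds extend to non-IID clients. [Section \ref{sec.algos}; Theorem \ref{thm.main}]
\item We prove that the bound in terms of $\delta$ is optimal up to absolute constants, for all $K$, $S$, $\sigma$ and $\sigc$. [Theorem \ref{thm.hess}]
\item Under the hypotheses that \citet{mixed} use for \textsc{Parallel Training}, we extend the $G$ bound to every $B^2<2$, with a polylogarithmic factor on $\sigc^2$. We show that it fails for $B^2\ge2$. [Theorem \ref{thm.bgd}]
\item With no similarity assumption, we give nearly matching upper and lower bounds in terms of $\betaf$ and $\betac$, in all three convexity settings. [Theorem \ref{thm.sep}]
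\end{itemize}
All lower bounds are for zero-respecting algorithms (Definition \ref{def.zr}).

\section{Algorithms}\label{sec.algos}

We write $f=\psi+h$. One party, the \emph{leader}, takes sequential steps using stochastic gradients $g_\psi$ of $\psi$. The \emph{residual} $h$ is consulted rarely, through an estimate $\hat g_h$ of $\nabla h$ that averages many samples at a single point. We use three splits.
\begin{center}
\begin{tabular}{llll}
\toprule
Split & Leader & $\psi$ & $h$\\
\midrule
1 & server & $\fc$ & $\ff$\\
2 & server & $2\fc$ & $\ff-\fc$\\
3 & one client per round & $\ff$ & $\fc$\\
\bottomrule
\end{tabular}
\end{center}
Throughout, $a_j=2j-1$ and $\theta_j=a_j/j^2$. A \emph{phase} may last several rounds; Appendix \ref{app.impl} gives the accounting.

\begin{itemize}
\item \textbf{\textsc{Audited Gradient Transfer}} (Algorithm \ref{alg.audit}) gives the leader one residual gradient, which stays fixed during a run of accelerated local steps. The residual gradient is then measured again at one random local iterate. The difference is an unbiased estimate of the error accumulated over the whole run, and it corrects the anchor of the next phase.
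\item \textbf{\textsc{Proximal Gradient Transfer}} (Algorithm \ref{alg.prox}) is used when $1<B^2<2$. The server takes an approximate proximal step on $\fc$. Both parties then form an averaged estimate $\hat g_f$ of $\nabla f$ at the result.
\item \textbf{\textsc{Plain Transfer}} is used for non-convex losses. A phase starting at $y_0$ sets $m=\hat g_h(y_0)$ and runs $y_{k+1}=y_k-\eta(g_\psi(y_k)+m)$ for $0\le k<H$. The next phase starts at $y_H$. The output is drawn uniformly from the points $y_0,\dots,y_{H-1}$ of all phases. This is the update of \textsc{1-way Gradient Transfer} \citep{mixed}, applied in either direction.
\end{itemize}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{start $y$; phases $R$; local steps $H$; parameter $\alpha>0$}
Set $\tau=\alpha R^2$, \ $c_k=a_k/H^2$, \ $x_0=w_0=u_0=y$\;
\For{$r=1,\dots,R$}{
Let $X(v)=(1-\theta_r)x_{r-1}+\theta_rv$ and $v_0=\bar v_0=u_{r-1}$\;
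\emph{Transfer:} $m=\hat g_h(X(w_{r-1}))$\;
\For{\emph{local step} $k=1,\dots,H$}{
$q_k=(1-\theta_k)\bar v_{k-1}+\theta_kv_{k-1}$ and $g_k=g_\psi(X(q_k))$\;
$v_k=\big[v_{k-1}+c_k\big(w_{r-1}-a_r(g_k+m)/\tau\big)\big]/(1+c_k)$\;
$\bar v_k=(1-\theta_k)\bar v_{k-1}+\theta_kv_k$\;}
\emph{Audit:} draw $\kappa$ with $\Pr(\kappa=k)=c_k$, and set $w_r=v_\kappa-a_r\big(\hat g_h(X(q_\kappa))-m\big)/\tau$\;
Set $x_r=X(\bar v_H)$ and $u_r=v_H$\;}
\Return $x_R$
\caption{\textsc{Audited Gradient Transfer}}\label{alg.audit}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{start $y$; phases $R$; parameters $\alpha,\nu>0$; margin $\omega=2-B^2\in(0,1]$}
Set $\tau=\alpha\omega R^2/8$ and $x_0=w_0=y$\;
\For{$r=1,\dots,R$}{
Set $p=(1-\theta_r)x_{r-1}+\theta_rw_{r-1}$\;
The server computes $x_r$ by applying Lemma \ref{lem.small} to $\fc+\frac\tau2\|\cdot-p\|^2$\;
Set $w_r=w_{r-1}-\omega a_r\,\hat g_f(x_r)/(16\tau)$\;}
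\Return $x_R$
\caption{\textsc{Proximal Gradient Transfer}}\label{alg.prox}
\end{algorithm}

\section{Related Work}

The problem, the idea of gradient transfer, and the bounds we improve are due to \citet{mixed}, who build on the analysis of SCAFFOLD \citep{scaffold}. Server-side training is also studied by \citet{mai}. Later work on SCAFFOLD-type methods gives accelerated communication \citep{proxskip} and linear speedup without a global step size \citep{mangold}. In those bounds the smoothness term does not vanish as $K$ grows.

\citet{minmax} proved the trade-off between local steps and linear speedup for homogeneous clients. For heterogeneous clients, \citet{patel} show that Local SGD has error $\mathcal O(\beta D^2/(KT)+\sigma D/\sqrt{KT}+GD/\sqrt T)$ after $T$ rounds. This is the closest result to the $G$ case of \eqref{eq.new}. It has the same $G$ term, but it has no speedup in $S$, is not accelerated, and requires $B=1$. The Local SGD bounds that keep the speedup \citep{wps,patel} contain the further error term $(\beta\sigma^2D^4/(KT^2))^{1/3}$. FedChain \citep{fedchain} reaches error $\tilde{\mathcal O}(\sqrt{\beta GD^3}/T)$ once $K$ is large enough to make noise negligible.

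Separating the gradient counts of two summands is known as gradient sliding \citep{lan16}. With exact gradients, the $\betaf$ and $\delta$ cases of \eqref{eq.new} follow from \citet{ags} and \citet{kovalev}, and the matching communication lower bound is due to \citet{as15}. With a noisy target and a proxy loss, \citet{twolosses} match the unaccelerated rate of SGD on a $\delta$-smooth function. Accelerated methods with stochastic components appear in \citep{bylinkin,jiang}. We know of no earlier bound that is optimal in both noise terms and both smoothness terms at once. Extragradient analyses typically require subproblem solutions with small gradient, which carries a logarithmic overhead under noise \citep{foster}. The audit removes that requirement. In the non-convex setting, \citet{chayti} already obtained upper bounds of the type of Lemma \ref{lem.nc} for auxiliary losses. There our contribution is the application to mixed FL and the nearly matching lower bound.

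Several of our tools are borrowed. The nested loops of Algorithm \ref{alg.audit} follow accelerated and mirror-prox sliding \citep{ags,mps}. Predicting a gradient and then correcting it is the optimistic scheme of \citet{rs13}, and sampling one point of a trajectory resembles the randomized midpoint method \citep{shenlee}. Algorithm \ref{alg.prox} has the form of the method of \citet{ms13}, and its inner solver is recursive regularization \citep{az18,foster}. The lower bounds adapt the hard functions of \citep{nesterov,nemirovski,carmon}, the masking oracle of \citep{arjevani}, and the progress counts of \citep{as15,minmax}.

\section{Convergence}

\subsection{Preliminaries}

A round begins with messages from the server to $S$ clients. Each client and the server then make up to $K$ sequential oracle queries, and the clients reply. We count every round, including those in which only the server works.

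\begin{assumption}\label{as.main}
Conditionally on all other queries made so far, a client query returns an unbiased estimate of $\nabla\ff$ with variance at most $\sigma^2$. A server query likewise returns an unbiased estimate of $\nabla\fc$ with variance at most $\sigc^2$. The gradients of $\ff$ and $\fc$ are Lipschitz with constants $\betaf$ and $\betac$.
\end{assumption}

Let $\beta=\max(\betaf,\betac)$ and $\beta_{\min}=\min(\betaf,\betac)$. In the two \emph{convex settings}, $f$ is $\mu$-strongly convex or merely convex ($\mu=0$). It has a minimizer $x^*$ within distance $D$ of the initial point, and the error is $f(x)-f(x^*)$. In the \emph{non-convex setting}, the initial value is at most $F+\inf f$, and the error is $\|\nabla f(x)\|^2$. The goal is expected error at most $\epsilon$.

The following scales let us state all three settings together. For an $\ell$-smooth function, $\I(\ell)$ is the usual number of iterations, and $\M(\ell)$ is the usual number of samples per unit of variance.
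\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\ell_0$ & $\Lambda$ & $\I(\ell)$ & $\M(\ell)$\\
\midrule
Strongly convex & $\mu$ & $\log(e+\mu D^2/\epsilon)$ & $\Lambda\sqrt{\ell/\mu}$ & $1/(\mu\epsilon)$\\
Convex & $\epsilon/D^2$ & $1$ & $\sqrt{\ell D^2/\epsilon}$ & $D^2/\epsilon^2$\\
Non-convex & $\epsilon/F$ & $1$ & $\ell F/\epsilon$ & $\ell F/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}
In the convex settings we simply write $\M=1/(\ell_0\epsilon)$. We take $\betaf$, $\betac$ and $\delta$ to be at least $\ell_0$, enlarging them if needed.

\begin{definition}[$(G,B)$-BGD \citep{mixed}, with equal weights]\label{def.bgd}
For constants $G\ge0$ and $B\ge1$, at every point,
\[
2\|\nabla\ff\|^2+2\|\nabla\fc\|^2\le G^2+B^2\|\nabla f\|^2 .
\]
Equivalently, $\|\nabla\ff-\nabla\fc\|^2\le G^2+(B^2-1)\|\nabla f\|^2$.
\end{definition}

\begin{definition}[Zero-respecting \citep{carmon,wps}]\label{def.zr}
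A possibly randomized algorithm started at $0$ is zero-respecting if each query is supported on coordinates that were nonzero in some oracle reply, received either by the same machine earlier in the round or by any machine in an earlier round. Its output must be supported on coordinates that were nonzero in some reply.
\end{definition}

This class contains our algorithms, those of \citet{mixed}, and accelerated minibatch SGD.

\subsection{Bounds}

Table \ref{tab.main} compares the bounds. Appendix \ref{app.thms} states the theorems, and Appendices \ref{app.upper} and \ref{app.lower} prove them.

\begin{table}[ht]
\caption{Order of the number of rounds. In the first row, the last term is multiplied by a logarithm in the strongly convex setting. The last two rows are for the convex settings. In the last row, when $B>1$, the constant depends on $B$ and $\sigc^2$ carries a factor $\log^3(2+\beta/\ell_0)$.}\label{tab.main}
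\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
\textsc{2-way Gradient Transfer} \citep{mixed} & $\M(\beta)V+\beta/\ell_0$\\
Best minibatch SGD method \citep{lan12,gl13,wps} & $\M(\beta)V+\I(\beta)$\\
\midrule
No similarity (Theorem \ref{thm.sep}) & $\M(\betaf)\frac{\sigma^2}{KS}+\M(\betac)\frac{\sigc^2}{K}+\frac{\I(\beta)}K+\I(\beta_{\min})$\\
 & $\quad+\min\{\I(\betaf),\,\M(\betaf)\frac{\sigma^2}K\}$\\
$\ff-\fc$ is $\delta$-smooth (Theorem \ref{thm.hess}) & $\M V+\frac{\I(\beta)}K+\I(\delta)$\\
$(G,B)$-BGD, $B^2<2$ (Theorem \ref{thm.bgd}) & $\M V+\frac{\I(\beta)}K+\M G^2+\Lambda$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The gain over earlier bounds is unbounded} Take the convex setting with $B=1$, and fix $G$, $D$ and $\epsilon$ with $GD/\epsilon$ large. Let $K=S=\sqrt\beta$ grow, with $\sigma^2=KS$ and $\sigc^2=K$, so that $V=2$. Bound \eqref{eq.old} is of order $\beta$. The bound for accelerated minibatch SGD is of order $\sqrt\beta$, and the Local SGD bounds above are at least that large. Algorithm \ref{alg.audit} needs $\mathcal O(1)$ rounds.

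\paragraph{The threshold is $B^2=2$} In the same example, $\mathcal O(\log^3\beta)$ rounds suffice for every fixed $B^2<2$, while $\Omega(\sqrt\beta/\log\beta)$ rounds are necessary at $B^2=2$. Below the threshold, $\nabla\fc$ makes an acute angle with $\nabla f$ wherever $\nabla f$ is large. At the threshold, $\fc=0$ becomes admissible. The values of $B^2$ estimated by \citet{mixed} on their three tasks are $1.26$, $1.34$ and $1.50$, though such sampled estimates do not certify Definition \ref{def.bgd}.

\paragraph{The direction of transfer matters} When $\betaf\le\betac$, it is optimal to send gradients from the clients to the server. This is the reverse of \textsc{1-way Gradient Transfer}. When $\betaf>\betac$, letting a client lead helps only if a single client's noise is small enough. In the non-convex setting the leading term also improves, since $\beta(\sigma^2+S\sigc^2)$ becomes $\betaf\sigma^2+S\betac\sigc^2$.

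\section{Conclusion}

A centralized loss that resembles the federated loss lets mixed FL benefit fully from both local steps and cohort size. Under bounded Hessian dissimilarity, two federated gradient estimates per phase are enough to reach the optimal rate.

The results have limits. The algorithms use the problem constants as inputs, and we have not tested them experimentally. The lower bounds cover zero-respecting algorithms in high dimension, and some leave logarithmic gaps. Under $(G,B)$-BGD with $B^2<2$, we prove near-optimality only when $\sigma^2\ge KG^2$. Finally, when $\betaf=\betac$ and the losses are unrelated, our bound equals the minibatch bound, which is already optimal there.

\appendix

\section{Practical Implementation Details}\label{app.impl}

\subsection{Rounds and Message Size}

In Algorithm \ref{alg.audit}, the transfer, the local steps and the audit are each given $t$ rounds. Thus $H=tK$, and a run takes $3Rt$ rounds. Let $s^2$ and $\sigma_\psi^2$ bound the variances of $\hat g_h$ and $g_\psi$. For Splits 1 and 2,
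\begin{equation}\label{eq.var}
s^2\le V/t,\qquad \sigma_\psi^2/H\le 4V/t .
\end{equation}
For Split 3, the same bounds hold with $(\sigma^2+\sigc^2)/K$ in place of $V$.

When the server leads, a client downloads one point and uploads one averaged gradient. When a client leads, the server relays a constant number of vectors from each round's leader to the next. The index $\kappa$ can be drawn in advance, so only one pair $(q_\kappa,v_\kappa)$ is stored. Clients keep no state.

\subsection{Non-IID Clients}

When the server leads, clients only supply unbiased estimates of $\nabla\ff$. Suppose that they are sampled uniformly, that each has an oracle of variance $\sigma^2$ for its own loss $f_i$, and that $\E_i\|\nabla f_i-\nabla\ff\|^2\le\sigma_{\mathrm f}^2$. A cohort average then has variance at most $(\sigma^2+K\sigma_{\mathrm f}^2)/(KS)$. Every server-led upper bound therefore holds with $\sigma^2+K\sigma_{\mathrm f}^2$ in place of $\sigma^2$. The individual $f_i$ need not be convex or smooth.

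\section{Convergence Theorems}\label{app.thms}

Assumption \ref{as.main} holds throughout, and constants are absolute unless stated otherwise. Each lower bound asserts that, for the given parameters, there is an instance on which every zero-respecting algorithm needs the stated number of rounds. The lower bounds assume that the smoothness parameters involved are at least $C_0\ell_0$, where $C_0$ is a large absolute constant. In the strongly convex setting they also assume $\epsilon\le\mu D^2/C_0$. In the convex settings, both losses of each hard instance are $\mu$-convex, so these instances also meet the hypotheses of \citep{mixed}.

\subsection{\textsc{Audited Gradient Transfer}}

\begin{theorem}\label{thm.main}
In the convex settings, suppose the residual of Split 1 or Split 2 satisfies, for some $\zeta,\delta_h\ge0$,
\begin{equation}\label{eq.res}
\|\nabla h(x)-\nabla h(x')\|^2\le\zeta^2+\delta_h^2\|x-x'\|^2\quad\text{for all }x,x'.
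\end{equation}
Then Algorithm \ref{alg.audit}, restarted if $\mu>0$, reaches expected error $\epsilon$ in
\[
T=\mathcal O\big(\Lambda+\M(V+\zeta^2)+\I(\beta)/K+\I(\delta_h)\big)
\]
rounds. For Split 3, the same holds with $(\sigma^2+\sigc^2)/K$ in place of $V$.
\end{theorem}

\subsection{Related Losses}

In this subsection both losses are $\beta$-smooth, and we are in one of the convex settings.

\begin{theorem}\label{thm.hess}
If $\ff-\fc$ is $\delta$-smooth with $\delta\le\beta$, the optimal number of rounds is
\[
T=\Theta\big(\M V+\I(\beta)/K+\I(\delta)\big).
\]
\end{theorem}

\begin{theorem}\label{thm.bgd}
Assume $(G,B)$-BGD.
\begin{itemize}
\item[(a)] If $B=1$, then $T=\mathcal O(\Lambda+\M(V+G^2)+\I(\beta)/K)$ rounds suffice.
\item[(b)] If $B^2<2$ and $\fc$ is convex, the same bound holds with the extra term $\M\frac{\sigc^2}{K}\log^3(2+\beta/\ell_0)$ and a constant that depends only on $B$.
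\item[(c)] If $\M G^2\ge C_0$, then for every $B\ge1$,
\[
T=\Omega\bigg(\M V+\frac{\I(\beta)}K+\min\bigg\{\frac{\I(\beta)}{\Lambda\log(eS)},\ \frac{\M G^2}{\log(eS)},\ \frac{\M\sigma^2}K\bigg\}\bigg)
\]
rounds are necessary. If $B^2\ge2$, the middle entry of the minimum can be deleted.
\end{itemize}
\end{theorem}

Hence, for $B^2<2$ and $\sigma^2\ge KG^2\ge KC_0/\M$, the better of (b) and the minibatch bound is optimal up to logarithmic factors.

\subsection{Unrelated Losses}

\begin{theorem}\label{thm.sep}
In each of the three settings,
\[
T=\mathcal O\bigg(\M(\betaf)\frac{\sigma^2}{KS}+\M(\betac)\frac{\sigc^2}K+\frac{\I(\beta)}K+\I(\beta_{\min})+\min\Big\{\I(\betaf),\ \M(\betaf)\frac{\sigma^2}K\Big\}\bigg)
\]
rounds suffice. The same expression is a lower bound once the first entry of the minimum is divided by $\Lambda\log(eS)$. In particular, the bound is tight up to absolute constants when $\betaf\le\betac$.
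\end{theorem}

\section{Proofs of the Upper Bounds}\label{app.upper}

All iterates below have finite second moments, because the gradients grow at most linearly and the noise has bounded variance.

\subsection{Additional Definitions and Lemmas}

We use $\sum_{j\le k}a_j=k^2$, \ $j^2(1-\theta_j)=(j-1)^2$, and $a_j\theta_j=j^2\theta_j^2\le4$. The first lemma is a classical weighted form of Hardy's inequality.

\begin{lemma}[Averages]\label{lem.hardy}
If $\bar z_k=k^{-2}\sum_{j\le k}a_jz_j$, then $\sum_{k\le H}a_k\|\bar z_k\|^2\le4\sum_{k\le H}a_k\|z_k\|^2$.
\end{lemma}
\begin{proof}
Since $a_kz_k=k^2\bar z_k-(k-1)^2\bar z_{k-1}$ and $2\ip{\bar z_{k-1}}{\bar z_k}\le\|\bar z_{k-1}\|^2+\|\bar z_k\|^2$,
\[
2a_k\ip{z_k}{\bar z_k}\ge a_k\|\bar z_k\|^2+k^2\|\bar z_k\|^2-(k-1)^2\|\bar z_{k-1}\|^2 .
\]
Summing gives $\sum a_k\|\bar z_k\|^2\le2\sum a_k\ip{z_k}{\bar z_k}$. Now apply Cauchy--Schwarz.
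\end{proof}

\begin{definition}
An \emph{$(\alpha,E)$-solver} maps any start $y$ to a point $x$ with $\E f(x)-f(x^*)\le\alpha\|y-x^*\|^2+E$.
\end{definition}

\begin{lemma}[Restarts, as in \citep{gl13}]\label{lem.restart}
Let $\alpha=\ell_0/8$. Suppose that for every $E>0$ there is an $(\alpha,E)$-solver using at most $A_1+A_2/(\alpha E)$ rounds. Then, in the convex settings, $\mathcal O(\Lambda A_1+\M A_2)$ rounds suffice.
\end{lemma}
\begin{proof}
If $\mu=0$, make one call with $E=\epsilon/2$. If $\mu>0$, let $J=\lceil\log_2(2+\mu D^2/\epsilon)\rceil$ and $\Delta_j=2^{J-j}\epsilon$. Call $j$ maps $y_{j-1}$ to $y_j$ with $E=\Delta_j/2$. The bound $\frac\mu2\E\|y_{j-1}-x^*\|^2\le\Delta_{j-1}$ holds for $j=1$. It implies
\[
\E f(y_j)-f(x^*)\le\Delta_{j-1}/4+\Delta_j/2=\Delta_j,
\]
and strong convexity then gives the same bound for $j+1$. Finally, $\Delta_J=\epsilon$ and $\sum_j2/\Delta_j\le4/\epsilon$.
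\end{proof}

\subsection{Convex Cases: Algorithm \ref{alg.audit}}

\begin{lemma}[Progress of a run]\label{lem.audit}
Let $f=\psi+h$ be convex and $L$-smooth, and let $h$ satisfy \eqref{eq.res}. If $\tau=\alpha R^2\ge\max\{16\delta_h,\,32L/H^2\}$, then Algorithm \ref{alg.audit} satisfies
\[
\E f(x_R)-f(x^*)\le\alpha\|y-x^*\|^2+\frac6{\alpha R}\Big(\zeta^2+s^2+\frac{\sigma_\psi^2}H\Big).
\]
\end{lemma}
\begin{proof}
Fix a phase $r$, and write $a=a_r$ and $w=w_{r-1}$. Note that $\sum_kc_k=1$. Define
\[
P=\sum_kc_k\|v_k-w\|^2,\qquad Q=\sum_k\|v_k-v_{k-1}\|^2,\qquad \varphi(v)=r^2f(X(v)).
\]
The function $\varphi$ is convex, and $\nabla\varphi(v)=a\nabla f(X(v))$. It is $4L$-smooth because $a\theta_r\le4$.

\emph{Step 1: reduction to linear terms.} Convexity of $f$ gives $\varphi(x^*)\le(r-1)^2f(x_{r-1})+af(x^*)$. Hence
\begin{equation}\label{eq.s0}
r^2f(x_r)-(r-1)^2f(x_{r-1})-af(x^*)\le\varphi(\bar v_H)-\varphi(x^*).
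\end{equation}
Let $l_k\le\varphi$ be the linearization of $\varphi$ at $q_k$. Since $\bar v_k-q_k=\theta_k(v_k-v_{k-1})$, smoothness gives
\begin{align*}
k^2\varphi(\bar v_k)&\le(k-1)^2l_k(\bar v_{k-1})+a_kl_k(v_k)+8L\|v_k-v_{k-1}\|^2\\
&\le(k-1)^2\varphi(\bar v_{k-1})+a_k\big(\varphi(x^*)+\ip{\nabla\varphi(q_k)}{v_k-x^*}\big)+8L\|v_k-v_{k-1}\|^2 .
\end{align*}
Put $\xi_k=\nabla\psi(X(q_k))-g_k$ and $e_k=\nabla h(X(q_k))-m$, so that $\nabla\varphi(q_k)=a(g_k+m+\xi_k+e_k)$. Sum over $k$, divide by $H^2$, and use $8L/H^2\le\tau/4$:
\begin{equation}\label{eq.s1}
\varphi(\bar v_H)-\varphi(x^*)\le\mathcal A+\mathcal B+\mathcal C+\tfrac\tau4Q,
\end{equation}
where
\[
\mathcal A=a\sum_kc_k\ip{g_k+m}{v_k-x^*},\quad
\mathcal B=a\sum_kc_k\ip{\xi_k}{v_k-x^*},\quad
\mathcal C=a\sum_kc_k\ip{e_k}{v_k-x^*}.
\]

\emph{Step 2: the local steps.} The update says that $ac_k(g_k+m)=\tau c_k(w-v_k)+\tau(v_{k-1}-v_k)$. Apply the identity $2\ip{z-v_k}{v_k-x^*}=\|z-x^*\|^2-\|v_k-x^*\|^2-\|z-v_k\|^2$ with $z=w$ and with $z=v_{k-1}$:
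\begin{equation}\label{eq.s2}
\mathcal A=\frac\tau2\Big(\|w-x^*\|^2-\sum_kc_k\|v_k-x^*\|^2+\|u_{r-1}-x^*\|^2-\|u_r-x^*\|^2-P-Q\Big).
\end{equation}

\emph{Step 3: the leader's noise.} We have $\E\ip{\xi_k}{v_{k-1}-x^*}=0$. Young's inequality gives
\[
ac_k\ip{\xi_k}{v_k-v_{k-1}}\le\frac{2a^2c_k^2}\tau\|\xi_k\|^2+\frac\tau8\|v_k-v_{k-1}\|^2.
\]
Since $\sum_kc_k^2\le\max_kc_k\le2/H$,
\begin{equation}\label{eq.s3}
\E\mathcal B\le\frac{4a^2\sigma_\psi^2}{\tau H}+\frac\tau8\E Q .
\end{equation}

\emph{Step 4: the audit.} Condition on everything before the audit and on $\kappa=k$. Then $w_r$ has mean $v_k-ae_k/\tau$ and variance at most $a^2s^2/\tau^2$. Expand $\E\|w_r-x^*\|^2$, average over $\kappa$, and rearrange:
\begin{equation}\label{eq.s4}
\E\mathcal C\le\frac\tau2\E\Big[\sum_kc_k\|v_k-x^*\|^2-\|w_r-x^*\|^2\Big]+\frac{a^2}{2\tau}\Big(s^2+\sum_kc_k\E\|e_k\|^2\Big).
\end{equation}
The first sum cancels the corresponding sum in \eqref{eq.s2}.

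\emph{Step 5: drift.} Adding and subtracting $\nabla h(X(w))$ and using \eqref{eq.res},
\[
\E\|e_k\|^2\le2s^2+2\zeta^2+2\delta_h^2\theta_r^2\,\E\|q_k-w\|^2 .
\]
Now $q_k-w=(\bar v_k-w)-\theta_k(v_k-v_{k-1})$ and $c_k\theta_k^2\le1$. Lemma \ref{lem.hardy} with $z_k=v_k-w$ therefore gives $\sum_kc_k\|q_k-w\|^2\le8P+2Q$. Also $a^2\theta_r^2\delta_h^2/\tau\le16\delta_h^2/\tau\le\tau/16$. So the last term of \eqref{eq.s4} is at most
\begin{equation}\label{eq.s5}
\frac{a^2}\tau\Big(\zeta^2+\frac32s^2\Big)+\frac\tau2\E P+\frac\tau8\E Q .
\end{equation}

\emph{Step 6: summation.} Combine \eqref{eq.s0}--\eqref{eq.s5}. The coefficient of $P$ is $-\frac\tau2+\frac\tau2=0$. The coefficient of $Q$ is $\frac\tau4-\frac\tau2+\frac\tau8+\frac\tau8=0$. Thus the potential
\[
\Phi_r=r^2\big(f(x_r)-f(x^*)\big)+\tfrac\tau2\big(\|w_r-x^*\|^2+\|u_r-x^*\|^2\big)
\]
satisfies $\E\Phi_r\le\E\Phi_{r-1}+\frac{4a_r^2}\tau(\zeta^2+s^2+\sigma_\psi^2/H)$. The claim follows from $\Phi_0=\tau\|y-x^*\|^2$ and $\sum_{r\le R}a_r^2\le4R^3/3$.
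\end{proof}

\paragraph{Proof of Theorem \ref{thm.main}} The function $f$ is $2\beta$-smooth. Given $\alpha$ and $E$, choose
\[
R=1+\Big\lfloor4\sqrt{\frac{\delta_h}\alpha}+\frac{12\zeta^2}{\alpha E}\Big\rfloor,\qquad
t=\Big\lceil\frac1R\Big(\frac8K\sqrt{\frac\beta\alpha}+\frac{60V}{\alpha E}\Big)\Big\rceil .
\]
Then $\tau\ge16\delta_h$ and $\tau H^2\ge64\beta$. By Lemma \ref{lem.audit} and \eqref{eq.var}, the additive error is at most $6\zeta^2/(\alpha R)+30V/(\alpha Rt)\le E$. We have an $(\alpha,E)$-solver that uses
\[
3Rt=\mathcal O\Big(1+\sqrt{\delta_h/\alpha}+\frac1K\sqrt{\beta/\alpha}+\frac{V+\zeta^2}{\alpha E}\Big)
\]
rounds. Lemma \ref{lem.restart} completes the proof. Split 3 differs only in the value of $V$. \qed

\paragraph{Upper bounds that follow from Theorem \ref{thm.main}} For Theorem \ref{thm.hess}, use Split 2 with $(\zeta,\delta_h)=(0,\delta)$. For Theorem \ref{thm.bgd}(a), use Split 2 with $(2G,0)$. For the convex settings of Theorem \ref{thm.sep}, use Split 1 with $(0,\betaf)$ if $\betaf\le\betac$. Otherwise use the better of that choice and Split 3 with $(0,\betac)$. The term $\Lambda$ is absorbed whenever $\delta_h\ge\ell_0$. \qed

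\subsection{Convex Cases: Algorithm \ref{alg.prox}}

Here $\mathcal O_\omega$ hides factors that depend only on $\omega=2-B^2$. The first lemma is a mean-square version of recursive regularization \citep{az18,foster}.

\begin{lemma}[Small gradient]\label{lem.small}
Let $\fc$ be convex and $\beta$-smooth. Let $\phi=\fc+\frac\tau2\|\cdot-p\|^2$ have minimizer $z^*$, and let $J=\lceil\log_2(2+\beta/\tau)\rceil$. With $\mathcal O_\omega(1+\sqrt{\beta/\tau}+J^3\sigc^2/\nu^2)$ queries, the server can compute a point $z$ such that
\[
\E\|\nabla\phi(z)\|^2\le\frac\omega{16}\tau^2\|p-z^*\|^2+\nu^2 .
\]
\end{lemma}
\begin{proof}
Set $\tau_j=2^j\tau$, $\gamma=\sqrt\omega/80$, $\chi=\nu/(20J)$, $\phi_0=\phi$ and $z_0=p$. For $j=1,\dots,J$, obtain $z_j$ by running Algorithm \ref{alg.audit} on $\phi_{j-1}$ from $z_{j-1}$, with $h=0$, $R=1$, $\alpha=\gamma^2\tau_{j-1}/2$ and
\[
H=\Big\lceil\frac8\gamma\sqrt{1+\beta/\tau_{j-1}}+\frac{24\sigc^2}{\gamma^2\chi^2}\Big\rceil .
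\]
Then set $\phi_j=\phi_{j-1}+\frac{\tau_{j-1}}2\|\cdot-z_j\|^2$. The output is $z=z_J$. The query count follows by summing over $j$, since $J=\mathcal O(1+\sqrt{\beta/\tau})$.

The function $\phi_j$ is $\tau_j$-strongly convex and $(\beta+\tau_j)$-smooth. Let $z_j^*$ be its minimizer, and let $\rho_j=\|z_j-z_{j-1}^*\|$. Comparing the values of $\phi_j$ at $z_j^*$ and $z_{j-1}^*$ shows that $\|z_j-z_j^*\|\le\rho_j$. Define $d_j=\tau_{j-1}(\E\rho_j^2)^{1/2}$ for $j\ge1$, and $d_0=\tau\|p-z^*\|/2$. Lemma \ref{lem.audit} and strong convexity give
\[
d_j^2\le\gamma^2\tau_{j-1}^2\E\|z_{j-1}-z_{j-1}^*\|^2+\chi^2\le4\gamma^2d_{j-1}^2+\chi^2 .
\]
Thus $d_j\le2\gamma d_{j-1}+\chi$, and so $\sum_{j=1}^Jd_j\le4\gamma d_0+2J\chi$.

Next, write
\[
\nabla\phi(z_J)=\nabla\phi_{J-1}(z_J)-\sum_{j=1}^{J-1}\tau_{j-1}(z_J-z_j).
\]
The first term has norm at most $3\tau_{J-1}\rho_J$, because $\beta\le\tau_J$. Since $\|z_{i+1}-z_i\|\le\rho_{i+1}+\rho_i$, we have $\|z_J-z_j\|\le2\sum_{i\ge j}\rho_i$. Using $\sum_{j\le i}\tau_{j-1}\le2\tau_{i-1}$, we obtain $\|\nabla\phi(z_J)\|\le7\sum_i\tau_{i-1}\rho_i$. By Minkowski's inequality,
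\[
\E\|\nabla\phi(z_J)\|^2\le\big(14\gamma\tau\|p-z^*\|+14J\chi\big)^2\le392\gamma^2\tau^2\|p-z^*\|^2+392J^2\chi^2 .
\]
The choices of $\gamma$ and $\chi$ give the claim.
\end{proof}

\begin{lemma}[Progress of a run]\label{lem.prox}
Under the hypotheses of Theorem \ref{thm.bgd}(b), if $\hat g_f$ has variance at most $s^2$, then Algorithm \ref{alg.prox} satisfies
\[
\E f(x_R)-f(x^*)\le\alpha\|y-x^*\|^2+\frac1{\alpha R}\Big(\frac{2G^2}\omega+s^2+\frac{32\nu^2}{\omega^2}\Big).
\]
\end{lemma}
\begin{proof}
Fix a phase $r$. Write $d=\nabla f(x_r)$, $d_{\mathrm c}=\nabla\fc(x_r)$ and $e=d_{\mathrm c}+\tau(x_r-p)$, so that $e$ is the gradient controlled by Lemma \ref{lem.small}. Strong convexity of the subproblem gives $\tau\|x_r-z^*\|\le\|e\|$, and hence $\tau\|p-z^*\|\le\|d_{\mathrm c}\|+2\|e\|$. Lemma \ref{lem.small} now yields $\E\|e\|^2\le\frac\omega8\E\|d_{\mathrm c}\|^2+\frac12\E\|e\|^2+\nu^2$. Therefore
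\begin{equation}\label{eq.e}
\E\Big[\frac2\omega\|e\|^2-\|d_{\mathrm c}\|^2\Big]\le\frac{4\nu^2}\omega .
\end{equation}
Substituting $\nabla\ff=d-d_{\mathrm c}$ into Definition \ref{def.bgd} gives
\[
\ip d{d_{\mathrm c}}\ge\frac\omega4\|d\|^2+\|d_{\mathrm c}\|^2-\frac{G^2}4.
\]
Since $\omega>0$, we also have $\ip de\le\frac\omega8\|d\|^2+\frac2\omega\|e\|^2$. Together with \eqref{eq.e}, these bounds give
\begin{equation}\label{eq.angle}
\tau\,\E\ip d{x_r-p}=\E\ip d{e-d_{\mathrm c}}\le-\frac\omega8\E\|d\|^2+\frac{G^2}4+\frac{4\nu^2}\omega .
\end{equation}
By convexity of $f$ and the identity $r^2p=(r-1)^2x_{r-1}+a_rw_{r-1}$,
\[
r^2f(x_r)-(r-1)^2f(x_{r-1})-a_rf(x^*)\le r^2\ip d{x_r-p}+a_r\ip d{w_{r-1}-x^*}.
\]
The update of $w_r$ and the bound $a_r^2\le4r^2$ give
\[
a_r\E\ip d{w_{r-1}-x^*}\le\frac{8\tau}\omega\E\big[\|w_{r-1}-x^*\|^2-\|w_r-x^*\|^2\big]+\frac{\omega r^2}{8\tau}\big(\E\|d\|^2+s^2\big).
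\]
The term $\E\|d\|^2$ cancels against \eqref{eq.angle}. Sum over $r$, use $\sum_{r\le R}r^2\le R^3$, divide by $R^2$, and substitute $\tau=\alpha\omega R^2/8$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm.bgd}(b)} Choose $R=1+\lfloor6G^2/(\omega\alpha E)\rfloor$ and $\nu^2=\omega^2\alpha RE/96$. Average each estimate $\hat g_f$ over $1+\lfloor3V/(\alpha RE)\rfloor$ rounds, so that $s^2\le\alpha RE/3$. By Lemma \ref{lem.prox}, this is an $(\alpha,E)$-solver. Its $R$ subproblems use
\[
\mathcal O_\omega\Big(R+\sqrt{\beta/\alpha}+\frac{\sigc^2\log^3(2+\beta/\alpha)}{\alpha E}\Big)
\]
server queries in total, at $K$ queries per round. Rounding up costs at most $R$ further rounds, and the estimates $\hat g_f$ cost $\mathcal O(R+V/(\alpha E))$ rounds. Lemma \ref{lem.restart} completes the proof. \qed

\subsection{Non-Convex Case}

\begin{lemma}\label{lem.nc}
Let $f=\psi+h$ be $2\beta$-smooth, and let $h$ be $\delta_h$-smooth with $\ell_0\le\delta_h\le\beta$. Suppose one round yields an unbiased estimate of $\nabla h$ with variance at most $V_h$. Then \textsc{Plain Transfer} reaches expected error $\epsilon$ with $\mathcal O(\I(\delta_h)+\M(\delta_h)V_h)$ transfer rounds and $\mathcal O(\I(\beta)+\M(\beta)\sigma_\psi^2)$ local steps.
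\end{lemma}
\begin{proof}
Let $\eta=\min\{1/(4\beta),\,\epsilon/(9\beta\sigma_\psi^2)\}$ and $H=\lfloor1/(4\delta_h\eta)\rfloor$, so that $\frac18\le\delta_h\eta H\le\frac14$. Use $R=\lceil48\delta_hF/\epsilon\rceil$ phases. Give each transfer $1+\lfloor6V_h/\epsilon\rfloor$ rounds, so that its variance is $s^2\le\epsilon/6$. These choices have the stated cost.

Within a phase, let $d_k=\nabla\psi(y_k)+m$, $e_k=\nabla h(y_k)-m$ and $W=\sum_{k<H}\E\|d_k\|^2$. Since $\nabla f(y_k)=d_k+e_k$, smoothness and $\beta\eta\le\frac14$ give
\[
\E f(y_{k+1})\le\E\Big[f(y_k)-\frac\eta2\|\nabla f(y_k)\|^2-\frac\eta4\|d_k\|^2+\frac\eta2\|e_k\|^2\Big]+\beta\eta^2\sigma_\psi^2 .
\]
The local noise terms are martingale differences, so $\E\|y_k-y_0\|^2\le2\eta^2H(W+\sigma_\psi^2)$. Also $\E\|e_k\|^2\le2s^2+2\delta_h^2\E\|y_k-y_0\|^2$. Hence
\[
\frac\eta2\sum_{k<H}\E\|e_k\|^2\le\eta Hs^2+2\eta(\delta_h\eta H)^2(W+\sigma_\psi^2)\le\eta Hs^2+\frac\eta8W+\frac12\beta\eta^2H\sigma_\psi^2 .
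\]
The terms in $W$ have a nonpositive sum. Summing over all steps and phases, the expected error of the output is at most $2F/(\eta HR)+2s^2+3\beta\eta\sigma_\psi^2\le\epsilon$.
\end{proof}

\paragraph{Proof of the non-convex upper bound in Theorem \ref{thm.sep}} If $\betaf\le\betac$, use Split 1. Then $V_h=\sigma^2/(KS)$ and $\sigma_\psi=\sigc$, with $K$ local steps per round. If $\betaf>\betac$, take $\psi=\ff$ and $h=\fc$, so that $V_h=\sigc^2/K$, and use the better of two implementations. In the first, one client takes $K$ steps per round, with $\sigma_\psi^2=\sigma^2$. In the second, the whole cohort takes one step per round, with $\sigma_\psi^2=\sigma^2/(KS)$. These give the two entries of the minimum. Rounding up costs at most one round per phase. \qed

\section{Proofs of the Lower Bounds}\label{app.lower}

\subsection{Additional Definitions and Lemmas}

Let $\prog(x)$ be the largest index of a nonzero coordinate of $x$, with $\prog(0)=0$. A function $\phi$ is a \emph{chain} if $\prog(\nabla\phi(x))\le\prog(x)+1$ for all $x$. Two chains $\phi_1,\phi_2$ \emph{alternate} if $\phi_1$ can raise $\prog$ only to an odd value and $\phi_2$ only to an even value. A loss is \emph{$n$-hard} if its error is at least $3\epsilon$ whenever $\prog(x)<n$.

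Every instance has the form $f=\phi+\mu'\|x\|^2$, where $\phi$ is a chain. Each party holds half of the ridge term, which reveals no coordinates. We specify only how $\phi$ is shared.

\begin{lemma}[Progress per round]\label{lem.prog}
Let $f$ be $n$-hard. There are oracles satisfying Assumption \ref{as.main} for which the number of rounds $T$ obeys the following bounds.
\begin{itemize}
\item[(i)] If $\phi=\phi_1+\phi_2$ for alternating chains, one held by each party, then $T=\Omega(n)$.
\item[(ii)] If each party holds a multiple of $\phi$, then $T=\Omega(n/K)$.
\item[(iii)] If the clients hold $\phi$ and $\|\nabla\phi\|_\infty\le g$, then
\[
T=\Omega\Big(\frac{n\sigma^2}{g^2KS}+\min\Big\{\frac n{\log(eS)},\ \frac{n\sigma^2}{g^2K}\Big\}\Big).
\]
\item[(iv)] If the server holds $\phi$ and $\|\nabla\phi\|_\infty\le g$, then $T=\Omega(n\sigc^2/(g^2K))$.
\end{itemize}
\end{lemma}
\begin{proof}
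Let $Z$ be the largest index revealed in $T$ rounds. If $\E Z\le n/2$, then $Z<n$ with probability at least $1/2$, and the expected error exceeds $\epsilon$. It therefore suffices to bound the expected growth of $Z$ in a round. With exact oracles, the growth is at most $1$ in (i) and at most $K$ in (ii).

For (iii), let $p=g^2/(g^2+\sigma^2)$. The oracle multiplies coordinate $\prog(x)+1$ of $\nabla\phi(x)$ by $\xi/p$, where $\xi$ is a fresh Bernoulli$(p)$ variable. It is unbiased, with variance at most $g^2(1-p)/p=\sigma^2$. A query can reveal a new coordinate only if $\xi=1$. So the growth in a round is at most $\max_{i\le S}Y_i$, where each $Y_i$ is Binomial$(K,p)$. Clearly $\E\max_iY_i\le SKp$. By Jensen's inequality, also
\[
\E\max_iY_i\le\log\big(S\,\E e^{Y_1}\big)\le\log S+2Kp .
\]
Now use $1/p\ge\sigma^2/g^2$. Part (iv) is the same argument with one machine.
\end{proof}

\subsection{Hard Instances}

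Let $\ell\ge C_0\ell_0/2$.

\paragraph{Quadratic instance (convex settings)} Let $\mu'=\mu$ if $\mu>0$, and let $\mu'=6e\epsilon/D^2$ otherwise. In both cases $\mu'\le17\ell_0$. Put
\[
n=\Big\lfloor\sqrt{\frac{\ell}{32\mu'}}\,\log\frac{\mu'D^2}{6\epsilon}\Big\rfloor=\Omega(\I(\ell)),
\]
and let $q\in(0,1)$ solve $(1-q)^2/q=8\mu'/\ell$. On $\mathbb R^{2n}$, with a constant $x_0$, define
\[
\phi(x)=\frac\ell8\sum_{j=1}^{2n}(x_j-x_{j-1})^2+\frac\ell8(1-q)x_{2n}^2 .
\]
Let $\phi_1$ consist of the terms with odd $j$ and the final term, and let $\phi_2=\phi-\phi_1$. These are convex, $\ell/2$-smooth, alternating chains.

Setting $\nabla f=0$ gives $x_j^*=x_0q^j$. Choose $x_0$ so that $\|x^*\|=D$. The first $n$ coordinates carry at least half of $\|x^*\|^2$. Hence, if $\prog(x)<n$,
\[
f(x)-f(x^*)\ge\mu'\sum_{j>n}(x_j^*)^2\ge\mu'q^{2n}D^2/2\ge3\epsilon .
\]
The last step uses $\log(1/q)\le(1-q)/\sqrt q=\sqrt{8\mu'/\ell}$. So $f$ is $n$-hard.

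\paragraph{Smoothed maximum (convex settings)} Let $n$ be any integer with $1\le n\le\sqrt{\ell/\ell_0}/8$. Set $\mu'=\mu$ and
\[
D_0=\sqrt{\epsilon/\ell_0}\le D,\qquad \varrho=\frac{D_0}{2n^{3/2}},\qquad g=\frac{16\epsilon\sqrt n}{D_0},\qquad b_j=(2n-j)\varrho .
\]
Then $n/g^2=\M/256$. On $\mathbb R^n$, define
\[
\phi(x)=g\max\Big\{\ip\pi{b-x}-\frac\varrho2\|\pi\|^2:\ \pi\ge0,\ \sum_j\pi_j\le1\Big\}.
\]
This function is convex, and its gradient is $-g\pi$, where $\pi$ is the maximizer. Thus $\|\nabla\phi\|\le g$. Since $\pi$ is the projection of $(b-x)/\varrho$ onto a convex set, $\phi$ is smooth with constant $g/\varrho=32n^2\ell_0\le\ell/2$.

The maximizer has the form $\pi_j=\max\{0,(b_j-x_j-\lambda)/\varrho\}$ for some $\lambda\ge0$. If $x_{j-1}=x_j=0$ and $\pi_j>0$, then $\pi_{j-1}=\pi_j+1>1$, which is impossible. So $\phi$ is a chain.

We have $\phi\ge0=\phi(b)$, \ $\|b\|\le D_0$, and $\phi(0)\le2gn\varrho=16\epsilon$. Hence $f$ has a minimizer of norm at most $D_0$, and $\min f\le\mu D_0^2\le\epsilon$. If $x_n=0$, taking $\pi$ to be the $n$th basis vector gives $\phi(x)\ge gn\varrho/2=4\epsilon$. So $f$ is $n$-hard.

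\paragraph{Non-convex instance} We use the function of \citet{carmon},
\[
\bar\phi(x)=-\Psi(1)\Upsilon(x_1)+\sum_{j=2}^n\big[\Psi(-x_{j-1})\Upsilon(-x_j)-\Psi(x_{j-1})\Upsilon(x_j)\big].
\]
Here $\Upsilon(z)=\sqrt e\int_{-\infty}^ze^{-t^2/2}\,dt$, and $\Psi(z)=\exp(1-(2z-1)^{-2})$ for $z>1/2$, with $\Psi(z)=0$ otherwise. By \citep[Lemma 2]{arjevani}, $\bar\phi(0)-\inf\bar\phi\le12n$, \ $\|\nabla\bar\phi\|_\infty\le23$, and $\|\nabla\bar\phi(x)\|>1$ whenever $x_n=0$.

Term $j\ge2$ vanishes when $|x_{j-1}|\le1/2$. So the sum of the odd terms and the sum of the even terms are alternating chains. Each is a sum of functions with bounded Hessians on disjoint sets of coordinates, and is therefore $C_1$-smooth for an absolute constant $C_1$.

Set $\mu'=0$, \ $n=\lfloor\I(\ell)/(96C_1)\rfloor$, \ $\varrho=F/(24n\sqrt\epsilon)$, and $\phi(x)=2\sqrt\epsilon\,\varrho\,\bar\phi(x/\varrho)$. Then $\phi$ has initial gap at most $F$, is $n$-hard, and has two $\ell/2$-smooth halves. With $g=46\sqrt\epsilon$, we have $\|\nabla\phi\|_\infty\le g$ and $n/g^2=\Omega(\M(\ell))$.

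\subsection{Proofs of the Theorems}

It suffices to obtain each term of a lower bound from its own instance, and then to choose the instance for the largest term. The ridge adds at most $17\ell_0$ to each smoothness constant, which is harmless for large $C_0$. It cancels in $\ff-\fc$. Roman numerals refer to Lemma \ref{lem.prog}.

\paragraph{Theorem \ref{thm.sep}} First use the quadratic or the non-convex instance. Part (i) with $\ell=\beta_{\min}$ gives $\I(\beta_{\min})$. Part (ii) with $\ell=\beta/2$, where the party with the larger smoothness constant holds all of $\phi$, gives $\I(\beta)/K$.

Next use the smoothed maximum with the largest allowed $n$, or the non-convex instance. In both cases $n=\Omega(\I(\ell)/\Lambda)$ and $n/g^2=\Omega(\M(\ell))$. Part (iii) with $\ell=\betaf$ and part (iv) with $\ell=\betac$ give the remaining terms. \qed

\paragraph{Theorem \ref{thm.hess}} For the quadratic instance with $\ell=\delta$, the difference $\phi_1-\phi_2$ is $\delta$-smooth, so (i) gives $\I(\delta)$. The quadratic instance with $\ell=\beta$, shared equally, has $\ff=\fc$, so (ii) gives $\I(\beta)/K$. The smoothed maximum with $\ell=\delta$ and $n=1$ gives $\M V$ by (iii) and (iv). \qed

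\paragraph{Theorem \ref{thm.bgd}(c)} The equally shared quadratic instance satisfies $(0,1)$-BGD and gives $\I(\beta)/K$. Now take the smoothed maximum with $\ell=\beta$ and
\[
n=\big\lfloor\min\{\sqrt{\beta/\ell_0}/8,\ \M G^2/256\}\big\rfloor\ge1,
\]
and give $\phi$ to one party. Then $\|\nabla\ff-\nabla\fc\|\le g\le G$, so $(G,1)$-BGD holds. Parts (iii) and (iv) give the remaining terms.

If $B^2\ge2$, take $n=\lfloor\sqrt{\beta/\ell_0}/8\rfloor$ instead, and give $\phi$ to the clients. Convexity gives $\ip{\nabla\phi(x)}x\ge\phi(x)-\phi(0)\ge-16\epsilon$. Since $\nabla f=\nabla\phi+2\mu x$,
\[
\|\nabla\ff-\nabla\fc\|^2=\|\nabla\phi\|^2\le\|\nabla f\|^2+64\mu\epsilon\le\|\nabla f\|^2+G^2,
\]
where the last step uses $\mu\epsilon\le1/\M\le G^2/C_0$. So $(G,B)$-BGD holds, and (iii) gives the bound without the middle entry of the minimum. \qed

\end{document}
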